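# THE SUM RULE FOR APPROXIMATE SUBDIFFERENTIALS: STABLE SUMS AND GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We strengthen Ioffe's finite dimensional sum rule in two directions. First, for lower semicontinuous functions satisfying the usual horizon qualification condition, we replace its right-hand side by a subset, the stable sum. If all summands but one are continuous convex or concave functions up to $C^1$ terms, this subset lies between the approximate subdifferential and the Clarke generalized gradient of the sum.

Second, we drop the qualification condition for data in general position. For functions that are Lipschitz on their domains, in particular for indicators of arbitrary closed sets, the rule holds up to closure after almost every rotation of the summands about the reference point. In dimension at least three the closure cannot be omitted. For sets, the rule holds without closure for an open dense set of linear changes of variables.

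**Introduction.** The calculus of approximate (limiting) subdifferentials rests on the inclusion

$$\partial_a(f_1+\dots+f_m)(z)\subset\partial_af_1(z)+\dots+\partial_af_m(z).\tag{0.1}$$

Ioffe [7, Theorem 4] proved it for two lower semicontinuous functions such that $\operatorname{dom}d^\uparrow f_1(z;\cdot)-\operatorname{dom}d^\uparrow f_2(z;\cdot)$ is the whole space. The assumption now standard, associated with Mordukhovich (see [11, 13]), is the weaker condition

$$q_i\in\partial^\infty f_i(z),\quad q_1+\dots+q_m=0\quad\Longrightarrow\quad q_1=\dots=q_m=0.\tag{Q}$$

It was relaxed in turn to metric and calmness conditions [8, 9] and to asymptotic regularity [10].

Two defects remain. The right-hand side of (0.1) ignores cancellation: for $\|x\|-\|x\|$ at the origin it is a ball of radius two. Also, the assurance that qualification conditions typically hold comes from theorems of Sard type, which need smooth or tame data (cf. [5]). The paper deals with these defects as follows.

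§1. Definitions and quoted results.

§2. The stable sum rule.

§3. Exactness. (Under (Q), a subgradient of the sum is approximately a sum of Dini subgradients at points whose relative position may be prescribed almost at will. Imposing this for almost all small relative positions gives a smaller right-hand side. The idea is suggested by the fan displacement rule of Fulton and Sturmfels [6]. A weaker version, with approximate subgradients at the displaced points, can be derived from the known persistence of subgradients under epi-convergence [13, 8.47].

The closest earlier refinement is the directional calculus of Benko, Gfrerer and Outrata [2], which includes directional estimates for value functions. Their sum rule moves all summands in a common direction and returns (0.1) in direction zero. Treiman [15] shrinks the subdifferential of each summand separately. For differences of piecewise affine convex functions, Tian and So [14] characterize when Clarke's sum rule is exact. The convex hull of the stable sum is exact for every difference of finite convex functions. Clarke's formula by limits of gradients is exact too, but the set that it convexifies need not contain the approximate subdifferential.)

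§4. Rotations.

§5. Linear changes of variables.

§6. The closure cannot be omitted. (Here (Q) is not assumed. For the classes of functions defined in §4, we show that in general position either (Q) holds or the right-hand side of (0.1) is dense. So no small estimate is obtained when (Q) fails; the assertion is that a nondense estimate is almost never wrong. Related dichotomies are due to Borwein and Moors [3] for convex cones and to Boshernitzan [4] for projections of discrete planar sets. An example built on a Nikodym set shows that (0.1) itself, and hence every condition implying it, can fail for a set of rotations of positive measure.)

All spaces are Euclidean and are identified with their duals. The space $X$ has dimension $n$, and $B$ is the closed unit ball. Functions take values in $(-\infty,\infty]$, are lower semicontinuous (l.s.c.), and are finite at the reference point. We write $f=f_1+\dots+f_m$, with $m\ge2$.

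**1. Definitions and quoted results.** As in [7], let

$$U(g,z,\delta)=\{x:\|x-z\|<\delta,\ |g(x)-g(z)|<\delta\}.$$

The Dini subdifferential $\partial^-g(x)$ consists of those $u$ for which $g(x+h)\ge g(x)+\langle u,h\rangle-o(\|h\|)$. Consider sequences $u_k\in\partial^-g(x_k)$ with $x_k\to z$ and $g(x_k)\to g(z)$. Their limits form $\partial_ag(z)$. The limits of $\lambda_ku_k$ with $\lambda_k\searrow0$, together with zero, form the closed cone $\partial^\infty g(z)$. For the indicator of a closed set $A$, both equal the normal cone $N_a(A,z)$. Clarke's generalized gradient $\partial_cg(z)$ consists of those $p$ with $\langle p,e\rangle\le\alpha$ for all $(\alpha,e)$ in Clarke's tangent cone $T_c(\operatorname{epi}g,(g(z),z))$.

DEFINITION 1. The *stable sum* $S(z)$ of $f_1,\dots,f_m$ at $z$ consists of all $p$ with the following property. For each $\delta>0$ there is $\eta>0$ such that, for almost every $y=(y_1,\dots,y_m)\in X^m$ with $\|y\|<\eta$, some $x$ satisfies

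$$x+y_i\in U(f_i,z,\delta)\quad(i=1,\dots,m),\qquad p\in\sum_i\partial^-f_i(x+y_i)+\delta B.\tag{1.1}$$

For comparison, the fuzzy sum rule [7, Lemma 3] provides (1.1) for one unspecified $y$.

We shall use three known results.

(F1) [13, 10.5 and 10.6]. Let $F_i$ be $C^1$ maps. Suppose that $\sum F_i'(z)^*q_i=0$ with $q_i\in\partial^\infty g_i(F_i(z))$ forces all $q_i=0$. Then

$$\partial_a\Big(\sum g_i\circ F_i\Big)(z)\subset\sum F_i'(z)^*\partial_ag_i(F_i(z)),$$

and the same holds with $\partial^\infty$ in place of $\partial_a$.

(F2) [13, 10.16]. Suppose that $(0,q)\in\partial^\infty\varphi(z,0)$ only for $q=0$. Then there are $\kappa,\rho>0$ with the following property. If $\|y\|$, $\|y'\|$, $\|x-z\|$ and $|\varphi(x,y)-\varphi(z,0)|$ are less than $\rho$, some $x'$ satisfies

$$\|x'-x\|\le\kappa\|y'-y\|,\qquad\varphi(x',y')\le\varphi(x,y)+\kappa\|y'-y\|.$$

(F3) [7, (3.1) and Proposition 6]. Let $(\alpha,e)\in T_c(\operatorname{epi}g,(g(z),z))$, $a_k\to z$ and $g(a_k)\to g(z)$. Then there are $(\alpha_k,e_k)\to(\alpha,e)$ with $d^-g(a_k;e_k)\le\alpha_k$, where

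$$d^-g(a;e)=\liminf_{t\searrow0,\ h\to e}t^{-1}\big(g(a+th)-g(a)\big).$$

**2. The stable sum rule.**

THEOREM 1. *If $f_1,\dots,f_m$ satisfy* (Q) *at $z$, then*

$$\partial_af(z)\subset S(z)\subset\partial_af_1(z)+\dots+\partial_af_m(z).$$

The second inclusion is contained in the following lemma.

LEMMA 1. *Assume* (Q), *and let $p\in S(z)$ and $\bar y\in X^m$. There are $t_k\searrow0$, $y^k=t_k\bar y+o(t_k)$, $x_k\to z$ and convergent sequences $u_i^k\in\partial^-f_i(x_k+y_i^k)$ such that $f_i(x_k+y_i^k)\to f_i(z)$ and $\sum_iu_i^k\to p$. The $y^k$ can be chosen outside any given null set.*

PROOF. Apply Definition 1 with $\delta=1/k$. Since sets of full measure are dense, this gives everything except the convergence of the $u_i^k$. If $\max_i\|u_i^k\|$ were unbounded, dividing by it and passing to a subsequence would contradict (Q). So a subsequence converges. Q.E.D.

PROOF OF THEOREM 1. We obtain the required subgradients as partial gradients of a value function. Put $\varphi(x,y)=\sum f_i(x+y_i)$. By (F1), every element of $\partial^\infty\varphi(z,0)$ has the form $(\sum q_i,q_1,\dots,q_m)$ with $q_i\in\partial^\infty f_i(z)$. Thus (Q) makes (F2) applicable. Let $\kappa,\rho$ be its constants.

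Fix $p\in\partial_af(z)$ and $\delta>0$. As each summand is l.s.c., there is $\sigma\in(0,\rho)$ such that the conditions

$$\|x-z\|<\sigma,\qquad\|y\|<\sigma,\qquad\varphi(x,y)<f(z)+\sigma\tag{2.1}$$

imply $|\varphi(x,y)-f(z)|<\rho$ and $x+y_i\in U(f_i,z,\delta)$ for all $i$.

Choose $a\in U(f,z,\sigma/2)$ and $p'\in\partial^-f(a)$ with $\|p'-p\|<\delta/2$. Let $\varepsilon=\delta/8$. Take $r\in(0,\sigma/2)$ such that $(\|p'\|+\varepsilon)r<\sigma/2$ and

$$f(x)\ge f(a)+\langle p',x-a\rangle-\varepsilon r\quad\text{on }V=a+rB.$$

Define

$$\theta(x)=f(a)+\langle p',x-a\rangle-\frac{2\varepsilon}{r}\|x-a\|^2,$$

$$\psi(x,y)=\varphi(x,y)-\theta(x),\qquad v(y)=\min_{x\in V}\psi(x,y).$$

Then $\psi(a,0)=0$, and $\psi(\cdot,0)\ge\varepsilon r$ on the boundary of $V$. By lower semicontinuity and compactness there are $r'\in(0,r)$ and $\eta\in(0,\sigma)$ such that $\psi(x,y)>\varepsilon r/2$ whenever $r'\le\|x-a\|\le r$ and $\|y\|<\eta$. Applying (F2) at $(a,0)$ gives $\limsup_{y\to0}v(y)\le0$. Decrease $\eta$ so that $2\kappa\eta<r-r'$ and $v(y)<\varepsilon r/2$ for $\|y\|<\eta$.

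Let $\|y\|<\eta$, and let $x$ attain $v(y)$. Then $\|x-a\|<r'$ and

$$\varphi(x,y)<f(a)+\|p'\|r+\varepsilon r/2<f(z)+\sigma,$$

so (2.1) holds. For $\|y'\|<\eta$, the point $x'$ given by (F2) lies in $V$. Hence

$$v(y')\le v(y)+\kappa(1+\ell)\|y'-y\|,$$

where $\ell$ is a Lipschitz constant of $\theta$ on $V$. So $v$ is Lipschitz on the ball $\|y\|<\eta$, and by Rademacher's theorem it is differentiable almost everywhere there.

Let $y$ be a point of differentiability, $x$ a corresponding minimizer, and $u_i=\nabla_{y_i}v(y)$. The inequality $v(y')\le\psi(x,y')$ is an equality at $y'=y$. Varying only the $i$th component of $y'$, we get

$$f_i(x+y_i+h)-f_i(x+y_i)\ge\langle u_i,h\rangle-o(\|h\|),$$

that is, $u_i\in\partial^-f_i(x+y_i)$. Since $x$ is interior to $V$, we may also use $x+h$ as a competitor for small $h$:

$$v(y_1-h,\dots,y_m-h)\le v(y)-\theta(x+h)+\theta(x).$$

Both sides are differentiable and agree at $h=0$, so $\sum u_i=\nabla\theta(x)$. Finally, $\|\nabla\theta(x)-p\|\le4\varepsilon+\delta/2=\delta$. This proves (1.1). Q.E.D.

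The theorem has a consequence involving only objects attached to the point $z$. Let $\partial_ag(z;h)$ be the directional limiting subdifferential, called analytic in [2]. It consists of the limits of $u_k\in\partial^-g(z+s_kh_k)$ with $s_k\searrow0$, $h_k\to h$ and $g(z+s_kh_k)\to g(z)$.

COROLLARY 1.1. *Under* (Q),

$$\partial_af(z)\subset\bigcap_{y\in X^m}\ \bigcup_{\substack{h\in X,\ t\ge0\\(h,t)\ne0}}\ \sum_i\partial_af_i(z;h+ty_i).$$

PROOF. Apply Lemma 1 with $\bar y=y$, and put $s_k=\|(x_k-z,t_k)\|$. Along a subsequence, $(x_k-z,t_k)/s_k$ tends to a unit vector $(h,t)$. Then $x_k+y_i^k=z+s_k(h+ty_i+o(1))$. Q.E.D.

The single choice $y=0$ gives (0.1). The next consequence resembles the Shapley–Folkman lemma.

COROLLARY 1.2. *Under* (Q), *for each $p\in\partial_af(z)$ the sequences in Lemma* 1 *can be chosen so that*

$$\sum_i\dim\partial^-f_i(x_k+y_i^k)\le n.$$

*In particular, however large $m$ is, all but at most $n$ of these $m$ sets are singletons.*

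PROOF. We first recall why the set $Z_d(g)=\{x:\dim\partial^-g(x)\ge d\}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-d}$ (cf. [1]). The case $d=0$ is trivial.

Let $d\ge1$ and $x\in Z_d(g)$. Approximate $d+1$ affinely independent subgradients at $x$ by vectors $p_0,\dots,p_d$ from a fixed countable dense set. We can do this, and choose rational $\varepsilon,r>0$, so that

$$\max_j|\langle p_j-p_0,h\rangle|\ge4\varepsilon\|h\|$$

on the $d$-dimensional span $M$ of the $p_j-p_0$, and

$$g(x+h)\ge g(x)+\langle p_j,h\rangle-\varepsilon\|h\|\qquad(\|h\|<r,\ 0\le j\le d).$$

Suppose that $x$ and $x+h$ have the same data $(p_j),\varepsilon,r$, and that $\|h\|<r$. Adding their inequalities gives $|\langle p_j-p_0,h\rangle|\le2\varepsilon\|h\|$. So the component of $h$ in $M$ has norm at most $\|h\|/2$. Thus $Z_d(g)$ splits into countably many pieces, on each of which the projection onto some $M^\perp$ has a Lipschitz inverse.

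Now suppose $\sum d_i>n$. The vectors $(x_1-x,\dots,x_m-x)$ with $x\in X$ and $x_i\in Z_{d_i}(f_i)$ are covered by countably many Lipschitz images of subsets of a space of dimension $n+\sum(n-d_i)<mn$. They form a null set in $X^m$. Choose the $y^k$ outside these finitely many null sets. Q.E.D.

**3. Exactness.**

THEOREM 2. *Let $f_1$ be any l.s.c. function finite at $z$. Suppose that, near $z$, each of $f_2,\dots,f_m$ is the sum of a $C^1$ function and a finite convex or concave function. Then*

$$\partial_af(z)\subset S(z)\subset\partial_cf(z).$$

*Consequently $S(z)=\partial_af(z)$ whenever $\partial_af(z)=\partial_cf(z)$. If $f_1$ is Lipschitz near $z$, then $\operatorname{conv}S(z)=\partial_cf(z)$.*

PROOF. Condition (Q) holds because $f_2,\dots,f_m$ are Lipschitz near $z$. So Theorem 1 gives the first inclusion.

For $i\ge2$ write $f_i=s_ig_i+\theta_i$, where $s_i=\pm1$, $g_i$ is convex and $\theta_i\in C^1$. Let $p\in S(z)$ and $(\alpha,e)\in T_c(\operatorname{epi}f,(f(z),z))$. We must show that $\langle p,e\rangle\le\alpha$.

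Apply Lemma 1 with $\bar y=(0,-s_2e,\dots,-s_me)$. Put $x_i^k=x_k+y_i^k$ and $a_k=x_1^k$. Then $f(a_k)\to f(z)$ and

$$x_i^k-a_k=-s_it_k(e+o(1))\qquad(i\ge2).\tag{3.1}$$

Let $(\alpha_k,e_k)$ be given by (F3).

Fix $i\ge2$. We have $u_i^k=s_iw_k+\nabla\theta_i(x_i^k)$ with $w_k\in\partial g_i(x_i^k)$. For $s_i=-1$ this holds because a concave function has Dini subgradients only at points of differentiability. Choose $w_k'\in\partial g_i(a_k)$ with $\langle w_k',e_k\rangle=g_i'(a_k;e_k)$. Monotonicity of $\partial g_i$ gives $\langle w_k-w_k',x_i^k-a_k\rangle\ge0$. Since $w_k$ and $w_k'$ are bounded, (3.1) yields

$$\langle s_iw_k,e_k\rangle\le\langle s_iw_k',e_k\rangle+o(1).$$

By continuity of $\nabla\theta_i$, it follows that $\langle u_i^k,e_k\rangle\le f_i'(a_k;e_k)+o(1)$.

Also $\langle u_1^k,e_k\rangle\le d^-f_1(a_k;e_k)$. The functions $f_2,\dots,f_m$ are Lipschitz and directionally differentiable near $z$, so $d^-f=d^-f_1+\sum_{i\ge2}f_i'$ at $a_k$. Therefore

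$$\Big\langle\sum_iu_i^k,e_k\Big\rangle\le d^-f(a_k;e_k)+o(1)\le\alpha_k+o(1),$$

and $\langle p,e\rangle\le\alpha$ in the limit. The last assertion follows from the equality $\partial_cf(z)=\operatorname{conv}\partial_af(z)$ for Lipschitz $f$ [7, Theorem 2]. Q.E.D.

REMARK 3.1. For $\|x\|$ and $-\|x\|$, the theorem gives $S(0)=\{0\}$ in place of $2B$.

The stable sum can even be smaller than the intersection of $\partial_cf(z)$ with the right-hand side of (0.1). On $\mathbb R^2$ take

$$f_1(s,t)=|s|+|t|,\qquad f_2(s,t)=-\max\{2|s|,t/2\}.$$

Then $0=(0,\frac12)+(0,-\frac12)\in\partial_af_1(0)+\partial_af_2(0)$. Also $0\in\partial_cf(0)$, since all four vectors $(\pm1,\pm1)$ occur as gradients of $f$ arbitrarily near the origin. But (1.1) with $p=0$ and $\delta<\frac12$ forces the subgradient of $f_2$ to be $(0,-\frac12)$, and that of $f_1$ to be interior to $[-1,1]^2$. Hence $x+y_1=0$ and $y_2-y_1\in\{t>4|s|\}$. This excludes an open set of arbitrarily small displacements, so $0\notin S(0)$.

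REMARK 3.2. The first inclusion of Theorem 2 can be strict. For $f_1=f_2=-|x|$ on the line, $S(0)=\{-2,0,2\}$ and $\partial_af(0)=\{-2,2\}$.

**4. Rotations.** From now on (Q) is not assumed. We use instead two conditions, each concerning a single function $g$ at $z$.

(R) The set $\partial_ag(z)$ is nonempty, and for each unit vector $q\in\partial^\infty g(z)$ there is $c>0$ with the following property: for every $t\ge c$, some $w\perp q$ with $\|w\|\le c$ satisfies $tq+w\in\partial_ag(z)$.

(C) The set $\partial_ag(z)$ contains a translate of $\partial^\infty g(z)$.

Clearly (C) implies (R), with $w$ independent of $t$.

PROPOSITION 1. *Condition* (C) *holds for locally Lipschitz functions, for indicators of closed sets, and whenever $\partial_ag(z)=\partial_cg(z)\ne\varnothing$. Condition* (R) *holds whenever $g$ is Lipschitz on the part of its domain near $z$.*

PROOF. The first two cases are immediate. The third follows from $\partial_cg(z)+\partial^\infty g(z)\subset\partial_cg(z)$, a consequence of the convexity of Clarke's normal cone to the epigraph.

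In the last case, $g$ is locally the sum of an $\ell$-Lipschitz function and the indicator of a closed set $A$. The function $g+\ell\|\cdot-z\|$ has a local minimum at $z$, so $\partial_ag(z)\ne\varnothing$ by (F1). By (F1) again, $\partial^\infty g(z)\subset N_a(A,z)$. Thus a unit vector $q\in\partial^\infty g(z)$ is a limit of unit Dini normals $q_k$ to $A$ at points $x_k\to z$.

Let $P_k$ be the projection onto $q_k^\perp$, and let $t\ge\ell$. For $x_k+h\in A$ we have $\langle q_k,h\rangle\le o(\|h\|)$. Hence

$$g(x_k+h)-g(x_k)+\ell\|P_kh\|\ge-\ell|\langle q_k,h\rangle|\ge t\langle q_k,h\rangle-o(\|h\|).$$

By (F1), $tq_k+w_k\in\partial_ag(x_k)$ for some $w_k\perp q_k$ with $\|w_k\|\le\ell$. Pass to the limit along a subsequence. Q.E.D.

Take $z=0$ and $n\ge2$. Let $G$ be the group of tuples $R=(R_1,\dots,R_m)$ of rotations of $X$ with $R_1=I$. Give it Haar measure and the metric $\max_i\|R_i-R_i'\|$. Put

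$$f_R(x)=\sum_if_i(R_i^{-1}x),\qquad D_R=\sum_iR_i\,\partial_af_i(0).$$

THEOREM 3. *Suppose that each $f_i$ satisfies* (R) *at $0$. There is a meager null set $E\subset G$ such that, for $R\notin E$, either the functions $f_i\circ R_i^{-1}$ satisfy* (Q) *or $D_R$ is dense in $X$. In particular,*

$$\partial_af_R(0)\subset\overline{D_R}\qquad(R\notin E).\tag{4.1}$$

*If each $f_i$ satisfies* (C), *then $E$ is covered by countably many Lipschitz hypersurfaces of $G$.*

PROOF. Let $Z$ be the set of $R$ for which (Q) fails. It is closed, by compactness of the unit sphere. The sets

$$F(p,\varepsilon)=\{R:\operatorname{dist}(p,D_R)\ge\varepsilon\}$$

are also closed. Let $E$ be the union of the sets $Z\cap F(p,\varepsilon)$, with $p$ in a countable dense subset of $X$ and $\varepsilon>0$ rational. The stated alternative holds outside $E$, and (F1) gives (4.1). It remains to estimate the size of one set $Z\cap F(p,\varepsilon)$.

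Fix $R$ in this set. There are $q_i\in\partial^\infty f_i(0)$, not all zero, with $\sum R_iq_i=0$. At least two of them are nonzero, so we may assume that $\|q_j\|=1$ for some $j\ge2$. Put $e=R_jq_j$. The estimates below refer to $t\to\infty$.

For $i\ne j$, condition (R) provides $u_i(t)\in\partial_af_i(0)$ with $u_i(t)=tq_i+O(1)$. Write

$$p-\sum_{i\ne j}R_iu_i(t)=\tau e+b,\qquad b\perp e.$$

Then $\tau=t+O(1)$ and $b=O(1)$. Applying (R) to $f_j$ with parameter $\tau$, we get $u_j(t)\in\partial_af_j(0)$ such that

$$R_ju_j(t)=\tau e+a,\qquad a\perp e,\quad a=O(1).$$

The operators

$$W_tx=\langle e,x\rangle(b-a)-\langle b-a,x\rangle e$$

are skew-symmetric and uniformly bounded. Expanding the exponential gives

$$\exp(W_t/t)(\tau e+a)=\tau e+b+O(1/t).$$

Let $R(t)\in G$ be obtained from $R$ by replacing $R_j$ with $\exp(W_t/t)R_j$. For some constant $C$ and all large $t$,

$$\operatorname{dist}(R(t),R)\le\frac Ct,\qquad\Big\|\sum_iR_i(t)u_i(t)-p\Big\|\le\frac Ct,\qquad\sum_i\|u_i(t)\|\le Ct.$$

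Hence, for all large $t$, the ball of radius $\varepsilon/(2Ct)$ about $R(t)$ misses $F(p,\varepsilon)$. So $R$ is neither an interior point nor a density point of the closed set $Z\cap F(p,\varepsilon)$. As $R$ was arbitrary, this set is nowhere dense, and it is null by Lebesgue's density theorem.

Under (C) we can take $u_i(t)-tq_i$ constant for $i\ne j$, and $a$ constant. Then $b$ and $W_t$ are constant, and $s\mapsto R(1/s)$ extends to a smooth curve issuing from $R$. In a chart, the balls just constructed therefore cover a truncated open circular cone with vertex $R$.

We finish with a classical argument. Use countably many charts, and shrink the cones so that they come from a countable family. Split $Z\cap F(p,\varepsilon)$ into countably many pieces, each having a common cone $\Gamma$ and diameter less than the truncation radius. No difference of two points of a piece lies in $\pm\Gamma$. So the piece lies on the graph of a Lipschitz function over the hyperplane orthogonal to the axis of $\Gamma$. Q.E.D.

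COROLLARY 3.1. *Let $A_1,A_2\subset X$ be arbitrary closed sets containing $0$. For all rotations $R$ outside countably many Lipschitz hypersurfaces,*

$$N_a(A_1\cap RA_2,0)\subset\overline{N_a(A_1,0)+N_a(RA_2,0)}.$$

*In the plane there are at most countably many exceptional angles.*

REMARK 4.1. Codimension one is best possible. Let $A_1=\{te_1+t^2e_2:t\in\mathbb R\}$, and let $RA_2$ be the half-space

$$H_v=\{x:\langle v,x\rangle\le0\}.$$

If $v\perp e_1$ and $\langle v,e_2\rangle>0$, the left-hand side is $X$ and the right-hand side is $e_1^\perp$.

Condition (R) cannot simply be dropped. For $f_1=-\|x\|^{1/2}$ and $f_2=\|x\|^{1/2}$, we have $f_R=0$ and $D_R=\varnothing$ for every $R$.

**5. Linear changes of variables.** Let $f_1$ be defined on $X$, with reference point $z$. For $i\ge2$ let $f_i$ be defined on a space $Y_i$, with reference point $z_i$. Put $Y=Y_2\times\dots\times Y_m$.

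THEOREM 4. *Suppose that each $f_i$ satisfies* (C) *at its reference point. There is an open dense set $\Omega$ of linear maps $X\to Y$ with the following property. If $F=(F_2,\dots,F_m)$ is $C^1$, $F_i(z)=z_i$ and $F'(z)\in\Omega$, then*

$$\partial_a\Big(f_1+\sum_{i\ge2}f_i\circ F_i\Big)(z)\subset\partial_af_1(z)+\sum_{i\ge2}F_i'(z)^*\partial_af_i(z_i).\tag{5.1}$$

PROOF. Put $K_1=\partial^\infty f_1(z)$ and $K=\prod_{i\ge2}\partial^\infty f_i(z_i)$. Cover the unit sphere of $Y$ by finitely many caps $C_j=\{q:\|q\|=1,\ \langle a_j,q\rangle\ge\frac12\}$. The sets

$$E_j=\{L:-L^*q\in K_1\text{ for some }q\in K\cap C_j\}$$

are closed, so their boundaries are closed and nowhere dense. Let $\Omega$ be the complement of the union of these boundaries, and let $L=F'(z)\in\Omega$.

If $L$ lies in no $E_j$, then (F1) gives (5.1). Otherwise $L$ is interior to some $E_j$. Given $p\in X$, the map $x\mapsto Lx-s\langle p,x\rangle a_j$ then belongs to $E_j$ for small $s>0$. So there are $q\in K\cap C_j$ and $q_1\in K_1$ with

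$$q_1+L^*q=s\langle a_j,q\rangle p.$$

The coefficient of $p$ is positive. Thus the cone $K_1+L^*K$ is all of $X$, and by (C) so is the right-hand side of (5.1). Q.E.D.

COROLLARY 4.1. *Let $A\subset X$ and $D\subset Y$ be closed, with $z\in A$ and $w\in D$. There is an open dense set of linear maps $L$ with the following property. Let $F$ be $C^1$ with $F(z)=w$ and $F'(z)=L$, and let $z$ be a local minimizer of a Lipschitz function $g$ on $A\cap F^{-1}(D)$. Then*

$$0\in\partial_ag(z)+N_a(A,z)+L^*N_a(D,w).$$

PROOF. By (F1), $0\in\partial_ag(z)+N_a(A\cap F^{-1}(D),z)$. Apply Theorem 4 to the two indicators. Q.E.D.

**6. The closure cannot be omitted.** We use Nikodym's theorem [12]: the unit square contains a set $N$ of full measure such that through each point of $N$ there passes a line containing no other point of $N$.

THEOREM 5. *For $n\ge3$ there is a closed set $A\subset\mathbb R^n$ containing $0$ such that, for all $v$ in a subset of the unit sphere of positive measure,*

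$$N_a(A\cap H_v,0)=\mathbb R^n\ne N_a(A,0)+N_a(H_v,0).$$

PROOF. Let $n=3$. Choose a compact set $K_0\subset N$ of positive area, and put

$$K=\{t(k,1):t\in\mathbb R,\ k\in K_0\}.$$

This is a closed symmetric cone of positive measure. We construct $A$ so that

$$N_a(A,0)=K,\qquad N_a(A\cap H_v,0)\supset\overline{K+\mathbb R_+v}\quad\text{for all }v\ne0.\tag{6.1}$$

Let $K'$ be a countable dense subset of $K\setminus\{0\}$, and let $q\in K'$. Complete $q$ to a basis consisting of vectors of $K$. This gives a parallelepiped with all facet normals in $K$ and one facet with outer normal $-q$. For each unit vector $e\in q^\perp$, shrink and translate it so that it lies in $e+\frac14B$ and $e$ is relatively interior to that facet. Finitely many of these relative interiors cover the unit circle of $q^\perp$.

Doing this for all $q\in K'$ gives countably many parallelepipeds. List them as $P_1,P_2,\dots$, with each occurring infinitely often, and set

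$$A=\mathbb R^3\setminus\bigcup_j\operatorname{int}(4^{-j}P_j).$$

The removed sets lie in disjoint closed spherical shells. Near any boundary point other than $0$, the set $A$ is a finite union of half-spaces with normals in $K$. So its Dini normals there belong to $K$. At $0$ the only Dini normal is zero, because $A$ contains the spheres of radii $4^{-j}/2$. Thus $N_a(A,0)\subset K$.

Given $q\in K'$ and $v\ne0$, take a unit vector $e\in q^\perp\cap v^\perp$. For infinitely many $j$, the set $A$ coincides with $H_q$ near $4^{-j}e$. At these points $q$ is a Dini normal to $A$, and every element of $q+\mathbb R_+v$ is a Dini normal to $A\cap H_v$. Passing to limits proves (6.1).

Now let $v=t(k,1)\in K$ be a unit vector. Since $-v\in K$ and $N_a(H_v,0)=\mathbb R_+v$, condition (Q) fails for $A$ and $H_v$. By Theorem 3, $K+\mathbb R_+v$ is dense for almost every such $v$. For these $v$, (6.1) gives $N_a(A\cap H_v,0)=\mathbb R^3$.

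On the other hand, let $\lambda$ be a line meeting $K_0$ only at $k$, and let $\Pi$ be the plane spanned by $\lambda\times\{1\}$. Then $\Pi\cap K=\mathbb Rv$. If $q+sv\in\Pi$ with $q\in K$, then $q\in\Pi$ and hence $q\in\mathbb Rv$. So $K+\mathbb R_+v$ misses $\Pi\setminus\mathbb Rv$.

For $n>3$ use $A\times\{0\}$. If $v'\ne0$ is the component of $v$ in $\mathbb R^3$, both sides for $v$ are the products of the corresponding sides for $v'$ with $\mathbb R^{n-3}$. The admissible $v'$ form a cone of positive measure, which proves the theorem. Q.E.D.

Thus the closure in Theorem 3 is needed when $n\ge3$, and the complement of $\Omega$ in Theorem 4 can be forced to have positive measure. One combination remains undecided.

Problem. *For two arbitrary closed sets containing the origin, does the inclusion of Corollary* 3.1 *hold without closure for a residual set of rotations?*

REFERENCES

1. G. Alberti, L. Ambrosio and P. Cannarsa, *On the singularities of convex functions*, Manuscripta Math. **76** (1992), 421–435.

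2. M. Benko, H. Gfrerer and J. V. Outrata, *Calculus for directional limiting normal cones and subdifferentials*, Set-Valued Var. Anal. **27** (2019), 713–745.

3. J. M. Borwein and W. B. Moors, *Stability of closedness of convex cones under linear mappings*, J. Convex Anal. **16** (2009), 699–705.

4. M. Boshernitzan, *A dichotomy for projections of planar sets*, preprint, 2012.

5. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

6. W. Fulton and B. Sturmfels, *Intersection theory on toric varieties*, Topology **36** (1997), 335–353.

7. A. D. Ioffe, *Approximate subdifferentials and applications. I: The finite dimensional theory*, Trans. Amer. Math. Soc. **281** (1984), 389–416.

8. A. D. Ioffe and J. V. Outrata, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal. **16** (2008), 199–227.

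9. A. D. Ioffe and J.-P. Penot, *Subdifferentials of performance functions and calculus of coderivatives of set-valued mappings*, Serdica Math. J. **22** (1996), 359–384.

10. P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, J. Nonsmooth Anal. Optim. **1** (2020); arXiv:2006.09734.

11. B. S. Mordukhovich, *Variational analysis and generalized differentiation. I*, Springer, Berlin, 2006.

12. O. Nikodym, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math. **10** (1927), 116–168.

13. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

14. L. Tian and A. M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

15. J. S. Treiman, *The linear nonconvex generalized gradient and Lagrange multipliers*, SIAM J. Optim. **5** (1995), 670–680.
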